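# A Finite-State Limit for Ordered Inductive Reasoning about Copyless Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saturation provers apply induction only to literals that they have derived, and term orderings keep many literals from being derived. We study what this costs for round-trip properties $g(f(x))\simeq x$ of copyless programs, whose equations never duplicate a variable. Our calculus is superposition with structural induction on disequations. Program equations act as rewrite rules, datatypes are handled by inference rules, and the ordering puts ground terms with defined symbols above all other ground terms. We prove that this calculus verifies a round trip only if $f$ is a finite-state, one-way transduction on every finite input alphabet. For encoders of natural numbers the bound is exact. It follows that neither $\mathsf{rev}(\mathsf{rev}(x))\simeq x$ nor the round trip through binary numerals has a proof in the calculus, for any copyless implementation. For the textbook programs, one rewrite against the ordering makes both provable.

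## 1 Introduction

Saturation-based provers can perform induction through an inference rule [15, 5, 4]. The rule waits until a ground literal $\neg L[u]$ has been derived, and then starts an inductive proof of $\forall x.L[x]$. The available induction formulas therefore depend on what the first-order calculus produces. Superposition produces little, since it rewrites only downwards in a term ordering. Hajdu, Kovács and Rawson [7] observed that useful triggers are lost in this way. They added a rule $\mathtt{Rw}$ that also rewrites upwards, and found experimentally that it solves more problems.

**Challenge.** Experiments cannot tell whether a proof is missing or merely hard to find. A prover that misses one lemma might still succeed with other generalizations, nested inductions or different schemas. The known unprovability results for these provers [9, 10, 11] do not settle the matter. They allow induction on all literals, or on all quantifier-free formulas, and so apply equally with and without $\mathtt{Rw}$. Hetzl and Vierling [8] point to the study of the induction formulas that a prover actually reaches as a future task.

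**Our contributions.** We work with the calculus $\mathbf{SI}$ of Section 3. It inducts on disequations, uses program equations as rewrite rules, and assumes an ordering in which terms built from constructors and Skolem constants are smallest. It allows arbitrary literal selection, generalization over any occurrences of any term, structural schemas of any step size, and unlimited nesting of inductions. For copyless programs we show the following.

1. If $\mathbf{SI}$ proves $t\simeq x$, where $t$ has $x$ as its only variable occurrence, then every intermediate result of $t$ is a finite-state function of $x$ (Theorem 1). This condition depends only on the functions computed.
2. A function on the natural numbers has a copyless implementation with an $\mathbf{SI}$-provable round trip exactly if it is injective and finite-state (Theorem 2).
3. A single upward rewrite removes this limit. It suffices for list reversal, for binary numerals, and for a general family of further encoders (Theorem 3).

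## 2 Motivating Example

Consider lists of natural numbers. We write $a::y$ for $\mathsf{cons}(a,y)$, $[a]$ for $a::\mathsf{nil}$, and $@$ for append.

$$
\begin{aligned}
\mathsf{nil}\,@\,y&\simeq y & \mathsf{rev}(\mathsf{nil})&\simeq\mathsf{nil}\\
(a::x)\,@\,y&\simeq a::(x\,@\,y) & \mathsf{rev}(a::x)&\simeq \mathsf{rev}(x)\,@\,[a]
\end{aligned}
$$

To prove $\mathsf{rev}(\mathsf{rev}(x))\simeq x$, we induct on $c$ in $\mathsf{rev}(\mathsf{rev}(c))\not\simeq c$. Evaluation settles the base case and leaves

$$\mathsf{rev}(\mathsf{rev}(e))\simeq e, \tag{1}$$

$$\mathsf{rev}(\mathsf{rev}(e)\,@\,[b])\not\simeq b::e. \tag{2}$$

The classical continuation [1] uses (1) from right to left:

$$\mathsf{rev}(\mathsf{rev}(e)\,@\,[b])\not\simeq b::\mathsf{rev}(\mathsf{rev}(e)). \tag{3}$$

An induction on $\mathsf{rev}(e)$ in (3) finishes the proof (Appendix A). However, no simplification ordering permits the step from (2) to (3). Inducting on $e$ in (2) only produces a longer goal of the same kind.

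This shows that two particular attempts fail. To exclude every attempt, we must meet two challenges.

**(C1)** The conjecture follows from two induction axioms for equations. No model of equational induction can therefore refute it.

**(C2)** The prover may induct on false generalizations, use a hypothesis outside the case that introduced it, and create new triggers by factoring.

We address both by defining a notion of truth that rejects certain valid equations, and showing that every inference preserves it (Section 5).

## 3 Theoretical Background

### 3.1 Programs and Orderings

There are finitely many sorts. Each is a datatype with finitely many constructors and at least one ground constructor term. The remaining symbols are *defined symbols* and *Skolem constants*. Equality, written $\simeq$, is the only predicate and is treated as symmetric. Clauses are sets of literals.

A *constructor term* consists of constructors and variables, and a *datum* is a ground constructor term. A *value* consists of constructors and Skolem constants. A *context* is a constructor term with exactly one variable occurrence, its *hole*. We identify a context with the injective function that it denotes. A context is *trivial* if it is a variable.

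A *program* $P$ is a finite set of Skolem-free equations $f(p_1,\dots,p_n)\simeq r$ that form a terminating, left-linear rewrite system. Here $f$ is a defined symbol and the $p_i$ are constructor terms. Every application of a defined symbol to data must match exactly one left-hand side. Thus every Skolem-free ground term evaluates to a unique datum. We write $s\equiv t$ if $s$ and $t$ evaluate to the same datum under every substitution of data for variables.

**Definition 1 (Copyless program, constructor ordering).** A program is *copyless* if no variable occurs twice in a right-hand side. A *constructor ordering* for $P$ is a simplification ordering $\succ$, well-founded and total on ground terms, such that

1. $l\succ r$ for every equation $l\simeq r$ of $P$, and
2. every ground term containing a defined symbol is greater than every value.

The usual definitions of addition, append, length and reversal, with or without accumulators, are copyless. Variables may be discarded. A lexicographic path ordering that orients $P$ and has the defined symbols above all other symbols is a constructor ordering. We call it a *constructor LPO*.

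### 3.2 Superposition with Triggered Induction

A *structural schema* for a sort $\sigma$ is a list $(p_1,Q_1),\dots,(p_k,Q_k)$. The $p_i$ are linear constructor terms of sort $\sigma$ with disjoint variables, and every datum of sort $\sigma$ matches at least one of them. Each $Q_i$ is a set of proper subterms of $p_i$ of sort $\sigma$, for which the induction hypothesis is assumed.

The calculus $\mathbf{SI}$ has the following rules on ground clauses. The letter $\kappa$ ranges over constructors.

| Rule | Premises | Conclusion | Condition |
|---|---|---|---|
| $\mathtt{Def}$ | $C[l\theta]$ | $C[r\theta]$ | $l\simeq r$ is in $P$, read from left to right |
| $\mathtt{Sup}$ | $C[l]$ and $l\simeq r\lor D$ | $C[r]\lor D$ | $l\succ r$ |
| $\mathtt{EqRes}$ | $s\not\simeq s\lor C$ | $C$ | |
| $\mathtt{EqFac}$ | $s\simeq t\lor s\simeq w\lor C$ | $s\simeq t\lor t\not\simeq w\lor C$ | $s\succeq t$ and $s\succeq w$ |
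| $\mathtt{Inj}^+$ | $\kappa(\bar s)\simeq\kappa(\bar t)\lor C$ | $s_i\simeq t_i\lor C$ | |
| $\mathtt{Inj}^-$ | $\kappa(\bar s)\not\simeq\kappa(\bar t)\lor C$ | $\bigvee_i s_i\not\simeq t_i\lor C$ | |
| $\mathtt{Clash}$ | $s\simeq t\lor C$ | $C$ | see below |
| $\mathtt{Ind}$ | $\neg L[u]\lor C$ | all $M_1\lor\dots\lor M_k\lor C$ | see below |

$\mathtt{Clash}$ applies if $s$ and $t$ have different constructors at their roots, or if one is a proper subterm of the other with only constructors above it.

In $\mathtt{Ind}$, $L[x]$ is an equation with any number of occurrences of $x$, and $u$ is any ground term. Each inference chooses a structural schema for the sort of $u$, and a substitution $\eta$ of distinct fresh Skolem constants for the variables of the schema. Each $M_i$ is either $\neg L[p_i\eta]$ or $L[q\eta]$ with $q\in Q_i$. The conclusions are thus the clause form of the statement that some case of the induction fails or $C$ holds.

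$\mathbf{SI}$ *proves* $t[x]\simeq v[x]$ if it derives the empty clause $\square$ from $t[c]\not\simeq v[c]$, where $c$ is a Skolem constant. The calculus is sound for $\equiv$, because the constants of an induction can be interpreted by the components of a smallest counterexample. The rule $\mathtt{Rw}$ of [7] rewrites with a unit equation in either direction. It is not part of $\mathbf{SI}$.

**Remark 1.** $\mathbf{SI}$ has no selection or maximality conditions on literals, and it may rewrite either side of a literal. Our lower bound therefore covers all selection functions, demodulation of ground clauses, and all deletion strategies. Apart from the choice of orderings and schemas, $\mathbf{SI}$ departs from the base calculus of [7] in three further ways.

- Induction applies only to negative literals.
- The distinctness and injectivity axioms are replaced by the datatype rules of [14].
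- There is no superposition into a program equation below its root. At the root, such an inference is an instance of $\mathtt{Def}$.

## 4 Finite-State Functions and Provability

A *layer* of a sort $\tau$ is a context $\kappa(d_1,\dots,x,\dots,d_n)$ in which the $d_i$ are data, and both the hole $x$ and the result have sort $\tau$. Examples are $\mathsf{s}(x)$ and $0::x$. Layers play the role of input letters.

**Definition 2 (Finite-state function).** Let $\mathcal B$ be a finite set of layers of $\tau$. Consider functions from the data of sort $\tau$ to the data of some sort. Such a function is *finite-state over $\mathcal B$* if it belongs to a finite set $\Psi$ of such functions with the following property. For all $G\in\Psi$ and $B\in\mathcal B$, there are $G'\in\Psi$ and a context $K$ with

$$G\circ B=K\circ G'.$$

It is *finite-state* if it is finite-state over every finite $\mathcal B$.

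The elements of $\Psi$ are the states of a transducer, which in state $G$ reads $B$, writes $K$ and moves to $G'$. For words over finite alphabets, we obtain the total subsequential functions of Schützenberger [17].

The identity is finite-state. If $G$ is finite-state over $\mathcal B$, then so is $K\circ G$ for every context $K$, since we can add it to $\Psi$.

**Theorem 1 (Finite-state limit).** *Let $P$ be a copyless program with a constructor ordering. Let $t[x]$ be a Skolem-free term with exactly one variable occurrence, and let $v[x]$ be a context. If $\mathbf{SI}$ proves $t[x]\simeq v[x]$, then every subterm of $t$ that contains $x$ denotes a finite-state function.*

For encoders of natural numbers, there is no other obstacle.

**Theorem 2 (Exactness on natural numbers).** *For a function $F$ from the natural numbers to a datatype, the following are equivalent.*

1. *Some copyless program with a constructor ordering has symbols $f,g$ such that $f$ denotes $F$ and $\mathbf{SI}$ proves $g(f(x))\simeq x$.*
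2. *$F$ is injective and finite-state.*

**Corollary 1 (Unprovable round trips).** *Let $P$ be a copyless program with a constructor ordering. Then $\mathbf{SI}$ does not prove $g(f(x))\simeq x$ in any of the following cases.*

1. *$f$ denotes the reversal of lists of natural numbers.*
2. *$f$ takes a natural number $n$, and the height of its result is not $\Theta(n)$. This includes binary numerals, and $n^2$ or $2^n$ in unary notation.*
3. *$f$ denotes $n\mapsto\langle H(n),n\rangle$, where $H$ is not eventually constant.*

In each of the three cases, upward rewriting makes a difference.

**Theorem 3 (One upward rewrite).** *With a suitable constructor LPO, $\mathbf{SI}$ together with a single upward $\mathtt{Rw}$ inference proves the following, each with two inductions.*

1. *$\mathsf{rev}(\mathsf{rev}(x))\simeq x$, for the program of Section 2.*
2. *The round trip through binary numerals, for the copyless program of Appendix A.*
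3. *A round trip for a copyless implementation of $n\mapsto\langle H(n),n\rangle$, whenever $H$ is defined by a copyless program with a constructor LPO.*

Theorem 3 is proved in Appendix A, Theorem 1 in Appendix B, and Theorem 2 and Corollary 1 in Appendix C.

## 5 Blocked Terms and Induction

This section sets up the proof of Theorem 1. We fix a copyless program and a constructor ordering. The ordering gives the following invariant.

**Lemma 1 (Value sides).** *If $v$ is a value, then every literal in an $\mathbf{SI}$ derivation from $t\not\simeq v$ has a side that is a value.*

Now fix a sort $\tau$ and a nonempty finite set $\mathcal B$ of its layers. In this section and in Appendix B, "finite-state" means finite-state over $\mathcal B$.

We call $G$ a *core* of $F$ if $F=K\circ G$ for some context $K$. Every function is a core of itself, and a core of a core of $F$ is a core of $F$. If $F$ is not finite-state, then none of its cores is.

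For each function $F$ on $\tau$ that is not finite-state, we introduce a variable $z_F$ of sort $\tau$. The index is only a label, and $z_F$ ranges over all data of sort $\tau$. Unless stated otherwise, terms in Lemmas 2–5 are Skolem-free and use only these variables. A term is *thin* if it has at most one variable occurrence.

### 5.1 Stages and Blocking

For thin terms, write $s\Rightarrow s'$ if $s'$ results from $s$ by one of two kinds of step.

- A *program step* applies an equation of $P$ from left to right.
- A *shortcut* replaces a subterm $T$ whose root is a defined symbol by a thin constructor term $v$ with $T\equiv v$.

Both kinds preserve thinness and the function denoted. Shortcuts anticipate uses of induction hypotheses, whether or not the prover ever derives them.

**Definition 3 (Stage, blocked term).** A *stage* of a thin term $s$ is a function denoted by a non-ground subterm of some $s'$ with $s\Rightarrow^*s'$. We write $\mathrm{St}(s)$ for the set of stages. A thin term with variable $z_F$ is *blocked* if it denotes a non-constant function and one of its stages is a core of $F$. No other term is blocked. A step is *safe* if it is a program step, or a shortcut whose redex is not blocked.

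**Lemma 2 (Basic properties).**

1. *Constructor terms $v,v'$ with $v\equiv v'$ are identical.*
2. *The relation $\Rightarrow$ terminates, and $\mathrm{St}(s)$ is finite.*
3. *If $s\Rightarrow s'$ and $s'$ is blocked, then so is $s$. A thin term $\kappa(\bar s)$ is blocked exactly if some $s_i$ is. No constructor term is blocked.*
4. *If $s\equiv v$ for a thin term $s$ and a thin constructor term $v$, then $s\Rightarrow^*v$. If $s$ is not blocked, then safe steps suffice.*

**Lemma 3 (Persistence).** *If $s$ is blocked and $s\Rightarrow s'$ is safe, then $s'$ is blocked.*

### 5.2 Accepted Equations

**Definition 4 (Accepted and rejected equations).** An equation is *tame* if both sides are constructor terms, or if both sides are thin and one is a constructor term. A tame equation $s\simeq v$ is *accepted* if $s\equiv v$ and neither side is blocked. Every other tame equation is *rejected*.

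Acceptance behaves like truth under downward rewriting and injectivity.

**Lemma 4 (Congruence).** *Let $E$ be a tame equation.*

1. *Let $E'$ result from $E$ by a program step, or by replacing a subterm $l$ with a constructor term $r$ such that $l\simeq r$ is accepted. Then $E'$ is tame, and it is accepted exactly if $E$ is.*
2. *If $E$ is $\kappa(\bar s)\simeq\kappa(\bar t)$, then all equations $s_i\simeq t_i$ are tame, and $E$ is accepted exactly if all of them are.*

The main step is that acceptance also respects induction. This is where finite-state functions enter.

**Lemma 5 (Failing case).** *Let $L[x]$ be an equation, where $x$ is an additional variable of any sort $\sigma$, and let $L[u]$ be rejected. For every structural schema for $\sigma$, there are an index $i$ and a substitution $\rho$ of constructor terms such that $L[p_i\rho]$ is rejected and $L[q\rho]$ is accepted for all $q\in Q_i$.*

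**Example 1.** In Section 2, take $\mathcal B=\{0::x\}$ and interpret $c$ as $z_{\mathsf{rev}}$. The conjecture is rejected, because $\mathsf{rev}$ is a stage of its left side. After the first induction, interpret $b$ as $0$ and $e$ as $z_H$, where $H(y)=\mathsf{rev}(y)\,@\,[0]$. The stages of the left side of (1) are the identity and $\mathsf{rev}$. Neither is a core of $H$, so (1) is accepted. The equation denied by (2) has the stage $H$ and is rejected. Each further induction on the list constant moves to a new label in the same way. ∎

**Remark 2.** Theorem 1 remains true if we also allow right-to-left rewriting with program equations that discard no variable, inside any side that is not a value. The rewrite from (2) to (3) is different in that it changes the value side.

**Remark 3.** The restriction to negative induction literals and condition 2 of Definition 1 cannot both be dropped from Theorem 1. Appendix A gives a counterexample.

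## 6 Related Work and Conclusion

The rule $\mathtt{Ind}$ originates in [15], and generalization over selected occurrences in [5]. Using a hypothesis in the expanding direction and then generalizing is the cross-fertilization technique of Boyer and Moore [1], related to weak fertilization in rippling [2]. It entered superposition through the hypothesis rewriting rule of [6] and, more generally, through the rewriting calculi of [7]. The derivations for Theorem 3 follow this known pattern. Our contribution is the proof that, under the assumptions of Theorem 1, no ordered derivation can replace them.

The closest lower bounds are those of Hetzl and Vierling [8, 9, 10] and Hetzl and Weiser [11], which rest on the logical strength of induction schemas. Hetzl and Wong [12] study the need for induction formulas that do not occur in the goal. Schulzki [16], following Lundstedt, gives a criterion for a statement to be unprovable by induction on itself. Theorem 1 allows arbitrarily many generated induction formulas, and it excludes statements that equational induction proves. To our knowledge, it is the first lower bound for superposition with induction that comes from the interaction of the ordering with triggering.

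Walsh [18] detects diverging proof attempts heuristically. Giesl and Kapur [3] use compatibility conditions on definitions to guarantee that hypotheses become applicable, whereas our condition is necessary and concerns the functions themselves. Making constructor terms smallest goes back to Huet and Hullot [13]. The proof of Lemma 3 follows the usual proof of Newman's lemma.

Our results concern $\mathbf{SI}$, and not every configuration of an existing prover. They do not cover Knuth–Bendix orderings, exhaustiveness axioms, multi-clause induction, or programs that copy variables. In particular, we leave open whether some copying implementation of binary conversion can be verified in $\mathbf{SI}$.

## Appendix A

### Proof of Theorem 3

Whenever the two sides of a case reduce to the same term, we remove its negative literal by $\mathtt{Def}$ and $\mathtt{EqRes}$ without further mention.

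**(1)** Use a constructor LPO with $\mathsf{rev}$ above $@$.

| | Clause | Inference |
|---|---|---|
| 1 | $\mathsf{rev}(\mathsf{rev}(c))\not\simeq c$ | input |
| 2 | $\mathsf{rev}(\mathsf{rev}(e))\simeq e$ | $\mathtt{Ind}$ 1 on $c$ |
| 3 | $\mathsf{rev}(\mathsf{rev}(e)\,@\,[b])\not\simeq b::e$ | same induction, $\mathtt{Def}$ |
| 4 | $\mathsf{rev}(\mathsf{rev}(e)\,@\,[b])\not\simeq b::\mathsf{rev}(\mathsf{rev}(e))$ | $\mathtt{Rw}$ 3, 2 |
| 5 | $\mathsf{rev}(d\,@\,[b])\simeq b::\mathsf{rev}(d)$ | $\mathtt{Ind}$ 4 on $\mathsf{rev}(e)$ |
| 6 | $\mathsf{rev}(d\,@\,[b])\,@\,[a]\not\simeq b::(\mathsf{rev}(d)\,@\,[a])$ | same induction, $\mathtt{Def}$ |
| 7 | $(b::\mathsf{rev}(d))\,@\,[a]\not\simeq b::(\mathsf{rev}(d)\,@\,[a])$ | $\mathtt{Sup}$ 6, 5 |
| 8 | $\square$ | $\mathtt{Def}$, $\mathtt{EqRes}$ |

**(2)** Binary numerals have a constant $\mathsf E$ and unary constructors $\mathsf O,\mathsf I$, with the least significant bit outermost. The program is

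$$
\begin{aligned}
\mathsf{inc}(\mathsf E)&\simeq\mathsf I(\mathsf E) & \mathsf{dec}(\mathsf E)&\simeq 0\\
\mathsf{inc}(\mathsf O(y))&\simeq\mathsf I(y) & \mathsf{dec}(\mathsf O(y))&\simeq\mathsf{dbl}(\mathsf{dec}(y))\\
\mathsf{inc}(\mathsf I(y))&\simeq\mathsf O(\mathsf{inc}(y)) & \mathsf{dec}(\mathsf I(y))&\simeq\mathsf s(\mathsf{dbl}(\mathsf{dec}(y)))\\
\mathsf{enc}(0)&\simeq\mathsf E & \mathsf{dbl}(0)&\simeq 0\\
\mathsf{enc}(\mathsf s(x))&\simeq\mathsf{inc}(\mathsf{enc}(x)) & \mathsf{dbl}(\mathsf s(x))&\simeq\mathsf s(\mathsf s(\mathsf{dbl}(x))).
\end{aligned}
$$

Use a constructor LPO with $\mathsf{enc}$ above $\mathsf{inc}$ and $\mathsf{dec}$ above $\mathsf{dbl}$. Induction on $c$ in $\mathsf{dec}(\mathsf{enc}(c))\not\simeq c$, followed by one upward rewrite with the hypothesis, gives

$$\mathsf{dec}(\mathsf{inc}(\mathsf{enc}(e)))\not\simeq\mathsf s(\mathsf{dec}(\mathsf{enc}(e))).$$

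Now induct on $\mathsf{enc}(e)$. The cases $\mathsf E$ and $\mathsf O$ close by evaluation. The case $\mathsf I$ gives

$$\mathsf{dec}(\mathsf{inc}(d))\simeq\mathsf s(\mathsf{dec}(d)),\qquad \mathsf{dbl}(\mathsf{dec}(\mathsf{inc}(d)))\not\simeq\mathsf s(\mathsf s(\mathsf{dbl}(\mathsf{dec}(d)))).$$

The left side of the hypothesis is the greater one, so $\mathtt{Sup}$, $\mathtt{Def}$ and $\mathtt{EqRes}$ yield $\square$.

**(3)** Let $h$ denote $H$. Add the two required sorts of pairs and the equations

$$
\begin{aligned}
\mathsf{dup}(0)&\simeq\langle0,0\rangle & \mathsf{both}(\langle x,y\rangle)&\simeq\langle\mathsf s(x),\mathsf s(y)\rangle\\
\mathsf{dup}(\mathsf s(x))&\simeq\mathsf{both}(\mathsf{dup}(x)) & \mathsf{first}(\langle x,y\rangle)&\simeq\langle h(x),y\rangle\\
f(x)&\simeq\mathsf{first}(\mathsf{dup}(x)) & g(\langle x,y\rangle)&\simeq y.
\end{aligned}
$$

They are copyless, and the LPO extends to orient them. One induction and one upward rewrite give

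$$g(\mathsf{first}(\mathsf{both}(\mathsf{dup}(e))))\not\simeq\mathsf s(g(\mathsf{first}(\mathsf{dup}(e)))).$$

Induction on $\mathsf{dup}(e)$ has the single case $\langle x,y\rangle$, which closes by evaluation. ∎

### The counterexample for Remark 3

Start with lines 1–3 above, and make $e$ the greatest symbol of the LPO. Induct on the right side of the positive literal 2, that is, on $x$ in $\mathsf{rev}(\mathsf{rev}(e))\not\simeq x$. After rewriting with line 2, one conclusion is $e\simeq\mathsf{nil}\lor e\simeq u$, where $u=b'::e'$.

Carry the side literal $e\simeq\mathsf{nil}$ along. Rewriting the inner $e$ of line 2 gives $e\simeq\mathsf{rev}(\mathsf{rev}(u))$, in which $e$ is the greater side. Two downward rewrites of line 3 now give line 4 with $u$ in place of $e$. Lines 5–8 leave the unit $e\simeq\mathsf{nil}$, which refutes line 3 by evaluation.

## Appendix B

### Proof of Lemma 1

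We use induction on the derivation. A ground term below a value in the ordering is itself a value. Hence $\mathtt{Sup}$ turns a value into a value, and $\mathtt{Def}$ does not apply inside a value.

In $\mathtt{EqFac}$, both $t$ and $w$ are values. This follows from the induction hypothesis if $s$ is not a value, and from the ordering otherwise. The injectivity rules pass from a value to its arguments. Finally, $\mathtt{Ind}$ replaces subterms by values, and the other rules only delete literals. ∎

### Proof of Lemma 2

The root of a smallest datum of sort $\tau$ has no argument of sort $\tau$, whereas the root of a layer has one. So $\tau$ has data with different roots. Consequently, a variable is equivalent neither to a different variable nor to a term with a constructor at its root.

**(1)** This follows by structural induction from the preceding observation.

**(2)** Replace the variable by a Skolem constant. Every step then decreases the term in $\succ$, so $\Rightarrow$ terminates. By (1), there is at most one shortcut at each position. König's lemma shows that a term has finitely many reducts, and thus finitely many stages.

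**(3)** If $s\Rightarrow s'$, then $s\equiv s'$ and $\mathrm{St}(s')\subseteq\mathrm{St}(s)$. This gives the first claim.

For the second claim, let $s_i$ be the argument containing the variable, and let it denote $G$. The other arguments are ground, so $\kappa(\bar s)$ denotes $K\circ G$ for a context $K$. This function is constant exactly if $G$ is. All steps take place below the root, so

$$\mathrm{St}(\kappa(\bar s))=\mathrm{St}(s_i)\cup\{K\circ G\}.$$

If $K\circ G$ is a core of $F$, then so is $G\in\mathrm{St}(s_i)$. The claim follows.

For the third claim, it remains to consider $z_F$. Its only stage is the identity, which is finite-state and hence not a core of $F$.

**(4)** We use induction on $s$. If $s$ is a variable, then $s=v$. If its root is defined, one shortcut suffices. If $s=\kappa(\bar s)$, then $v=\kappa(\bar v)$ with $s_i\equiv v_i$, and we apply the induction hypothesis to the arguments. By (3), none of them is blocked if $s$ is not. ∎

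### Proof of Lemma 3

We use well-founded induction on $s$ with respect to $\Rightarrow$. Let $z_F$ be the variable of $s$, and let the safe step take place at position $p$. Since $s$ is non-constant, every reduct of $s$ contains $z_F$, and every subterm of $s$ containing $z_F$ is non-constant.

*Case 1: a non-ground subterm $s|_q$ denotes a core of $F$.* If $p$ is not strictly above $q$, then $s'|_q$ contains $z_F$ and denotes the same function.

Suppose that $p$ is strictly above $q$. Then $s|_p$ is blocked, so the step is a program step $l\theta\Rightarrow r\theta$. There is exactly one variable $y$ of $l$ such that $y\theta$ contains $z_F$. Since $z_F$ survives the step, $y\theta$ occurs in $s'$. If $s|_q$ lies within $y\theta$, it also occurs in $s'$. Otherwise, $s|_q$ is an instance of a constructor subterm of $l$ that contains $y$. It then denotes $K\circ G$, where $K$ is a context and $y\theta$ denotes $G$. So $G$ is a core of $F$. In all cases $s'$ is blocked.

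*Case 2: there is no such subterm.* Then there is a step $s\Rightarrow s_1$, at some position $q$, with $s_1$ blocked. We find a term $s_2$ such that

$$s'\Rightarrow^*s_2,\qquad s_1\Rightarrow^*s_2\ \text{ by safe steps.}$$

This suffices. Repeated use of the induction hypothesis shows that $s_2$ is blocked, and then $s'$ is blocked by Lemma 2(3). There are four subcases.

(a) The positions $p$ and $q$ are parallel. Let $s_2$ be the result of performing both steps.

(b) The step at $q$ is a shortcut to $v$, and $q$ is at or above $p$. Then $s'|_q\equiv v$, so $s'\Rightarrow^*s_1$ by Lemma 2(4). Take $s_2=s_1$.

(c) The step at $p$ is a shortcut to $v$, and $p$ is at or above $q$. Then $s_1|_p$ is a reduct of $s|_p$, which is not blocked. So $s_1|_p$ is not blocked either, and $s_1|_p\equiv v$. Lemma 2(4) gives $s_1\Rightarrow^*s'$ by safe steps. Take $s_2=s'$.

(d) Otherwise, the upper step is a program step. If $p=q$, then both steps are program steps. They coincide because left-hand sides do not overlap. If $p\neq q$, the lower redex has a defined root, so it lies within the term matched by a variable of the upper equation. That equation is left-linear and copyless. Hence the two steps commute, with the lower step disappearing if the variable is discarded. The remaining step from $s_1$, if there is one, is a program step or has the same redex as $s\Rightarrow s'$. It is therefore safe. ∎

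### Proof of Lemma 4

**(1)** If the replaced term $l$ is a constructor term, then $l=r$ by Lemma 2(1), and nothing changes. In all other cases, the rewritten side $s$ is not a constructor term. So $E$ is $s\simeq v$, where both sides are thin and $v$ is a constructor term.

Let $E'$ be $s'\simeq v$. Then $s\Rightarrow^*s'$ by safe steps. This is immediate for a program step, and otherwise follows from Lemma 2(4) applied to $l\equiv r$. Thus $s'$ is thin and $s\equiv s'$. By Lemmas 2(3) and 3, $s$ is blocked exactly if $s'$ is.

**(2)** Tameness passes to the arguments. The sides of $E$ are equivalent exactly if all corresponding arguments are. Now apply Lemma 2(3). ∎

### Proof of Lemma 5

For every datum $w$, the equation $L[w]$ is tame. If it is rejected for some datum, choose a smallest such $w$ and write $w=p_i\rho$. This proves the claim. So assume that $L[w]$ is accepted for all data $w$.

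*Step 1: the shape of $L$.* By assumption, the two sides of $L[x]$ are equivalent. So $L[u]$ is rejected because one side is blocked. Write $L[x]$ as $t[x]\simeq v[x]$, with $t[u]$ blocked and $v[u]$ a constructor term. These two terms are thin, equivalent and non-constant. Each therefore contains the same variable $z$ exactly once.

The variable $x$ occurs in $L$, since otherwise $L[u]=L[w]$. Moreover, $u$ is not ground. If it were, it would evaluate to a datum, and $L[u]$ would be accepted by Lemma 4(1). Hence $u$ contains $z$.

It follows that each of $t[x]$ and $v[x]$ has exactly one variable occurrence, which is $x$ or $z$. The two terms are equivalent and non-constant, so they have the same variable, and this must be $x$. Thus $u$ is a subterm of $v[u]$, and $u=U[z]$ for a context $U$.

*Step 2: a finite set of stages.* Let $N$ be at least the depth of the hole in $U$, and at least the depth of every position in every $p_i$. Let $\mathcal Y$ be the set of contexts of sort $\sigma$ whose hole has depth at most $N$, and which are subterms of some

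$$U\circ B_1\circ\dots\circ B_n\qquad(n\ge0,\ B_j\in\mathcal B).$$

We identify contexts that differ only in the name of their variable, on which stages do not depend. Then $\mathcal Y$ is finite and contains $U$. By Lemma 2(2), the set

$$\Phi=\bigcup_{Y\in\mathcal Y}\mathrm{St}(t[Y])$$

is finite. Since $t[U[z]]$ is blocked, $\Phi$ contains a function that is not finite-state.

*Step 3: leaving the set.* We claim that there are $G\in\Phi$ and $B\in\mathcal B$ such that $H=G\circ B$ is not finite-state and has no core in $\Phi$.

Suppose not. Then each $G\circ B$ is finite-state or has the form $K\circ G'$ with $G'\in\Phi$. For each finite-state $G\circ B$, add to $\Phi$ a finite set that witnesses this. The resulting set is finite and satisfies Definition 2. So every member of $\Phi$ is finite-state, contrary to Step 2.

*Step 4: the failing case.* Choose $Y\in\mathcal Y$ with $G\in\mathrm{St}(t[Y])$, and put $W=Y\circ B$. Program steps and shortcuts remain valid when $B$ is substituted for the variable. Hence $H\in\mathrm{St}(t[W])$. As $H\notin\Phi$, we have $W\notin\mathcal Y$. The hole of $W$ therefore has depth $N+1$.

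Put $w=W[z_H]$. Replacing $z_H$ by a datum gives a term that matches some $p_i$. This pattern is linear and does not reach the hole, so $w$ itself has the form $p_i\rho$.

The equation $L[w]$ is tame. Its left side is non-constant, because it is equivalent to the context $v[w]$. It has the variable $z_H$ and the stage $H$. So $L[w]$ is rejected.

Finally, let $q\in Q_i$. Then $q\rho$ is a proper subterm of $w$ of sort $\sigma$. If it is a datum, $L[q\rho]$ is accepted by assumption. Otherwise, $q\rho=Y'[z_H]$ with $Y'\in\mathcal Y$. All stages of $t[q\rho]$ then lie in $\Phi$, and none is a core of $H$. As $t[q\rho]\equiv v[q\rho]$, this equation is accepted too. ∎

### Proof of Theorem 1

Let $\tau$ be the sort of $x$. Suppose that a subterm of $t$ containing $x$ denotes a function $F$ that is not finite-state over some $\mathcal B$. Then $\mathcal B$ is nonempty, and Section 5 applies.

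Consider any derivation from $t[c]\not\simeq v[c]$. Along the derivation, we define a map $\mu$ from Skolem constants to constructor terms, starting with $\mu(c)=z_F$. Call a literal $s\simeq s'$ *good* if $s\mu\simeq s'\mu$ is accepted. Call $s\not\simeq s'$ *good* if $s\mu\simeq s'\mu$ is rejected. We show that every derived clause contains a good literal. Then $\square$ is not derived.

The initial literal is good. Indeed, $t[z_F]\simeq v[z_F]$ is tame. If its sides are equivalent, then $t[z_F]$ is non-constant and has the stage $F$, so it is blocked.

Now consider an inference. If a good literal of a premise is carried unchanged into the conclusions, we are done, and we map any new constants to arbitrary data. The remaining cases are as follows.

- $\mathtt{Def}$. The rewritten literal is good, and stays good by Lemma 4(1).
- $\mathtt{Sup}$. Both $l\simeq r$ and the rewritten literal are good. By Lemma 1 and $l\succ r$, the term $r$ is a value. So $r\mu$ is a constructor term, and Lemma 4(1) applies.
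- $\mathtt{EqRes}$. By Lemma 1, $s$ is a value. So $s\mu\simeq s\mu$ is accepted, and the deleted literal cannot be good.
- $\mathtt{Clash}$. We have $s\mu\not\equiv t\mu$, so the deleted literal cannot be good.
- $\mathtt{Inj}^+$ and $\mathtt{Inj}^-$. Apply Lemma 4(2).
- $\mathtt{EqFac}$. The literal $s\simeq w$ is good. As in Lemma 1, $t$ and $w$ are values. If $t\mu=w\mu$, then $s\simeq t$ is good. Otherwise, $t\not\simeq w$ is good by Lemma 2(1).
- $\mathtt{Ind}$. The literal $\neg L[u]$ is good. Apply Lemma 5 to $L\mu$ and $u\mu$ to obtain $i$ and $\rho$. Set $\mu(y\eta)=y\rho$ for the variables $y$ of $p_i$, and map the other new constants to data. Earlier clauses are unaffected, because the constants are fresh. Every possible choice of $M_i$ is now good, so every conclusion contains a good literal. ∎

### Proof of Remark 2

The additional rewrites do not touch a value side, so Lemma 1 still holds. An equation that neither copies nor discards variables preserves the number of variable occurrences in both directions. So these rewrites preserve tameness, and they introduce no Skolem constants. Lemma 4(1), applied from the conclusion to the premise, shows that they preserve good literals. ∎

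## Appendix C

We identify $n$ with the numeral $\mathsf s^n(0)$. The natural numbers have only the layer $\mathsf s(x)$. If $F$ is finite-state, then reading this layer repeatedly leads to a repeated state. Hence there are $q\ge0$, $p\ge1$, contexts $K,J$ and a function $G$ such that, for all $n$,

$$F(q+n)=K[G(n)],\qquad G(p+n)=J[G(n)]. \tag{4}$$

If $F$ is injective, then $G$ is injective and $J$ is nontrivial.

### Proof of Theorem 2

Statement 1 implies statement 2 by soundness and Theorem 1.

For the converse, start from (4). Choose $m$ larger than the heights of all $F(i)$ with $i<q$ and all $G(i)$ with $i<p$. Put $M=J^m$. Define the encoder by

$$
\begin{aligned}
f(i)&\simeq F(i)\quad(i<q), & f(\mathsf s^q(x))&\simeq K[f'(x)],\\
f'(i)&\simeq G(i)\quad(i<p), & f'(\mathsf s^p(x))&\simeq J[f'(x)].
\end{aligned}
$$

By (4), $f$ denotes $F$ and $f'$ denotes $G$. The decoder has the equations

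$$g(K[M[y]])\simeq\mathsf s^q(g'(M[y])),\qquad g'(J[M[y]])\simeq\mathsf s^p(g'(M[y])).$$

We add $g(F(i))\simeq i$ whenever $F(i)$ does not match $K[M[y]]$, and $g'(G(i))\simeq i$ whenever $G(i)$ does not match $J[M[y]]$. By (4), there are finitely many such $i$. By injectivity, the left-hand sides do not overlap.

To complete the definitions of $g$ and $g'$, cut all data of the argument sort at a fixed depth greater than that of these patterns, and put distinct variables at the cuts. This gives finitely many disjoint linear patterns covering the sort. Each is either an instance of an existing pattern or disjoint from all existing patterns. On those of the second kind, let the function return $0$.

The program is copyless. Since $p\ge1$ and $J$ is nontrivial, it is oriented by a constructor LPO with $f$ above $f'$ and $g$ above $g'$.

We next check that $g'(G(i))$ evaluates to $i$, by induction on $i$. If $G(i)$ does not match $J[M[y]]$, this holds by definition. Otherwise $i\ge p$ by the choice of $m$, and $g'(G(i))$ rewrites to $\mathsf s^p(g'(G(i-p)))$. In the same way, $g(F(i))$ evaluates to $i$.

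Finally, put $N=q+mp$. Induct on $c$ in $g(f(c))\not\simeq c$, with the base cases $0,\dots,N+p-1$ and a step from $\mathsf s^N(y)$ to $\mathsf s^{N+p}(y)$. The base cases close by evaluation. With $T=g'(M[f'(e)])$, the rule $\mathtt{Def}$ turns the two remaining units into

$$\mathsf s^q(T)\simeq\mathsf s^N(e),\qquad \mathsf s^{p+q}(T)\not\simeq\mathsf s^{p+N}(e).$$

Now $\mathtt{Sup}$ and $\mathtt{EqRes}$ give $\square$. ∎

### Proof of Corollary 1

Suppose that the round trip is provable. Then $f$ denotes an injective finite-state function $F$.

**(1)** Let $B$ be the layer $0::x$. For each $n$ we have $F\circ B^n=K_n\circ G_n$, where the $G_n$ range over a finite set. This function maps $y$ to the reverse of $y$ followed by $n$ zeros. Both the head and the tail of the result vary with $y$, so $K_n$ is trivial. The functions $G_n=F\circ B^n$ are then pairwise distinct, a contradiction.

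**(2)** By (4), $F(q+kp+r)=K[J^k[G(r)]]$ for all $k$ and all $r<p$. As $J$ is nontrivial, the height of $F(n)$ is $\Theta(n)$.

**(3)** By (4), all $F(n)$ with $n\ge q+p$ match the nontrivial context $K\circ J$. The second component of $F(n)$ varies, so it contains the hole. The first component is therefore constant for these $n$. ∎
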